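# A SHORT PROOF OF THE EXISTENCE OF OPTIMAL CONTROLS FOR STRONGLY NONLINEAR EVOLUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorems of Zhang and Xiang on the existence of solutions and optimal controls for $\dot x+A(t,x)=f(t,x,u)$. Here $A$ is pseudomonotone and uniformly monotone up to a term in the pivot norm, and $f$ is a compact perturbation satisfying growth and sign conditions. The running cost is convex in the control and strong–weak lower semicontinuous. One dominated convergence argument gives strong compactness of both Galerkin approximations and minimizing trajectories.

**Keywords.** Evolution triple, Nonmonotone perturbation, Strong compactness, Optimal control.

## 1. Introduction

Following Papageorgiou ([2]), Zhang and Xiang ([1]) studied control systems on a chain of spaces
$$X\hookrightarrow Y\hookrightarrow H\hookrightarrow Y^*\hookrightarrow X^*,$$
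with a nonmonotone perturbation acting from $Y$ into $X^*$. They obtained solutions and optimal pairs. Their proof uses the Aubin–Lions compact embedding, a notion of quasi-pseudomonotonicity, condition (M), and Balder's lower semicontinuity theorem ([4]).

The closest other approach to existence goes back to Hirano ([5]) and was developed by Liu ([6]), Bäumle and Růžička ([7]), and Kaltenbach and Růžička ([8]). It covers more general operators $B$ and studies the functions $h_n(t)=\langle B(t,x_n(t)),x_n(t)-x(t)\rangle$. In Lemma 2.5 of [6] and Lemma 4.2 of [7], Fatou's lemma and dominated convergence give $h_n\to0$ in $L^1$. Pseudomonotonicity and Fatou's lemma are then applied again, and the resulting variational inequality identifies the weak limit. For the control problem one still needs strong convergence of the states and semicontinuity of the cost.

We observe that, under the hypotheses of [1], one can subtract a multiple of $\|x_n(t)-x(t)\|^p$ from $h_n(t)$ before taking the negative part. Dominated convergence then gives strong convergence in $L^p(I,X)$ at once, even when the controls vary. One lemma thus serves for both existence and optimality. We need no compactness theorem in time, no bound on the derivatives of Galerkin approximations, and no pseudomonotonicity or condition (M) in spaces of functions of time. A brief pointwise argument replaces Balder's theorem.

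Several ingredients are borrowed. Restricting attention, at a fixed time, to those indices for which coercivity bounds $x_n(t)$ is the device of Hirano's lemma, and our (3.3) is a variant of (4.4) in [7]. Weak convergence at each time is used in place of derivative bounds in [8]; see also Landes and Mustonen ([9]). The combination of Mazur's and Fatou's lemmas for integral costs is classical ([10], [11]).

Two hypotheses of [1] require interpretation. In (A)(d) we take the last norm to be that of $H$, as the proofs in [1] do. In (L)(b), where no topology is named, we give the control space its weak topology. Section 5 gives counterexamples to the alternative readings. With these conventions we prove Theorems 1–3 of [1] in full, the third under weaker assumptions.

## 2. Preliminaries

Let $I=[0,T]$, $2\le p<\infty$ and $1/p+1/q=1$. All spaces are real and separable. The space $H$ is Hilbert, and $X,Y,E$ are reflexive Banach spaces. The embeddings $X\hookrightarrow Y\hookrightarrow H$ are continuous and dense, and the first is compact.

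We write $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$ for the norms of $X$, $H$, $X^*$. The pairing $\langle\cdot,\cdot\rangle$ of $X^*$ with $X$ extends the inner product $(\cdot,\cdot)$ of $H$. Weak convergence is denoted by $\rightharpoonup$, and $E_w$ is $E$ with its weak topology. Put
$$V=L^p(I,X),\qquad V^*=L^q(I,X^*),\qquad W=\{x\in V:\dot x\in V^*\}.$$
An operator $A:X\to X^*$ is *pseudomonotone* if $\xi_n\rightharpoonup\xi$ and $\limsup\langle A\xi_n,\xi_n-\xi\rangle\le0$ imply $\langle A\xi,\xi-w\rangle\le\liminf\langle A\xi_n,\xi_n-w\rangle$ for all $w\in X$.

Besides Gronwall's inequality and basic functional analysis and integration theory, we use two textbook facts.

**Chain rule** ([3], Proposition 23.23). We have $W\subset C(I,H)$, and
$$\tfrac12|x(t)|^2-\tfrac12|x(0)|^2=\int_0^t\langle\dot x,x\rangle\,ds\qquad(x\in W,\ t\in I).$$

**Carathéodory's theorem** ([12], Section I.5). Let $G:I\times\mathbb R^N\to\mathbb R^N$ be measurable in $t$, continuous in the state, and bounded on each ball by an integrable function of $t$. Then $\dot y=G(t,y)$, $y(0)=y_0$ has an absolutely continuous solution which either exists on all of $I$ or is unbounded on its interval of existence.

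## 3. Existence of Solutions

We include the control $u\in L^q(I,E)$ from the start and consider
$$\dot x(t)+A(t,x(t))=f(t,x(t),u(t))\ \text{ a.e. on }I,\qquad x(0)=x_0.\tag{3.1}$$
Solutions are sought in $W$. Conditions at a fixed time are assumed for all $t$ outside one null set.

**Hypothesis (A).** The map $A:I\times X\to X^*$ satisfies:

- (a) $A(\cdot,\xi)$ is measurable;
- (b) $A(t,\cdot)$ is pseudomonotone;
- (c) $\|A(t,\xi)\|_*\le a_1(t)+b_1\|\xi\|^{p-1}$, with $a_1\in L^q_+(I)$, $b_1>0$;
- (d) $\langle A(t,\xi)-A(t,\eta),\xi-\eta\rangle\ge c\|\xi-\eta\|^p-d|\xi-\eta|^2$, with $c>0$, $d\ge0$.

**Hypothesis (F\*).** The map $f:I\times Y\times E\to X^*$ satisfies:

- (a) $f$ is measurable;
- (b) $f(t,\cdot,\cdot):Y\times E_w\to X^*$ is sequentially continuous;
- (c) $\|f(t,\xi,v)\|_*\le a_2(t)+b_2(\|\xi\|_Y^{p-1}+\|v\|_E)$, with $a_2\in L^q_+(I)$, $b_2>0$;
- (d) $\langle f(t,\xi,v),\xi\rangle\le\tilde\phi(t)+k\|v\|_E^q$ for $\xi\in X$, with $\tilde\phi\in L^1(I)$, $k\in\mathbb R$.

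**Hypothesis (H₀).** $x_0\in H$.

The uncontrolled equation of [1], with its Hypothesis (F), is the case $E=\{0\}$.

In the three lemmas below we assume these hypotheses, fix $r\in L^q_+(I)$, and consider only controls with $\|u(t)\|_E\le r(t)$ a.e. Put $B(t,\xi,v)=A(t,\xi)-f(t,\xi,v)$. There are $a\in L^q_+(I)$, $\psi\in L^1_+(I)$ and $b>0$ such that, for $\xi\in X$ and $\|v\|_E\le r(t)$,
$$\|A(t,\xi)\|_*+\|f(t,\xi,v)\|_*\le a(t)+b\|\xi\|^{p-1},\qquad\langle f(t,\xi,v),\xi\rangle\le\psi(t).\tag{3.2}$$

**Lemma 1.** (a) If $\xi_n\to\xi$ in $X$, then $A(t,\xi_n)\rightharpoonup A(t,\xi)$ in $X^*$.

(b) There are $C>0$ and $m\in L^1_+(I)$ such that, for $\xi,\eta\in X$ and $\|v\|_E\le r(t)$,
$$\langle B(t,\xi,v),\xi-\eta\rangle\ge\tfrac c2\|\xi-\eta\|^p-d|\xi-\eta|^2-C\|\eta\|^p-m(t).\tag{3.3}$$

**Proof.** (a) The sequence $A(t,\xi_n)$ is bounded, so $\langle A(t,\xi_n),\xi_n-\xi\rangle\to0$. If $\zeta$ is the weak limit of a subsequence, (A)(b) gives $\langle A(t,\xi)-\zeta,\xi-w\rangle\le0$ for all $w\in X$. Hence $\zeta=A(t,\xi)$.

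(b) Put $z=\xi-\eta$. By (A)(d) and (3.2), the left side is at least
$$c\|z\|^p-d|z|^2-\psi-\big(a+b\|\eta\|^{p-1}\big)\|z\|-\big(a+b(\|z\|+\|\eta\|)^{p-1}\big)\|\eta\|.$$
By Young's inequality, the sum of the two products is at most $\frac c2\|z\|^p+C(a^q+\|\eta\|^p)$. Take $m=\psi+Ca^q$. ∎

For $x\in V$, the function $A(\cdot,x)$ is measurable, by (a), approximation by simple functions and Pettis' theorem. By (3.2), $A(\cdot,x)$ and $f(\cdot,x,u)$ are bounded in $V^*$ when $x$ is bounded in $V$.

Choose finite-dimensional subspaces $X_1\subset X_2\subset\cdots$ of $X$ with dense union, and let $P_N$ be the orthogonal projection of $H$ onto $X_N$. Set $X_\infty=X$ and $P_\infty=\mathrm{id}_H$. For $N\le\infty$, call $x\in W$ an *$N$-solution* for $u$ if $x(0)=P_Nx_0$ and, for a.e. $t$,
$$x(t)\in X_N,\qquad\langle\dot x(t)+B(t,x(t),u(t)),w\rangle=0\quad\text{for all }w\in X_N.\tag{3.4}$$
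The $\infty$-solutions are exactly the solutions of (3.1).

**Lemma 2.** The $N$-solutions are bounded in $C(I,H)$ and in $V$, uniformly in $N\le\infty$ and $u$. For $N<\infty$, every $u$ has an $N$-solution.

**Proof.** Take $w=x(t)$ in (3.4) and $\eta=0$ in (3.3). Then
$$\tfrac12|x(t)|^2+\tfrac c2\int_0^t\|x\|^p\,ds\le\tfrac12|x_0|^2+\|m\|_{L^1}+d\int_0^t|x|^2\,ds,$$
and Gronwall's inequality gives the bounds. For $N<\infty$, write (3.4) in an $H$-orthonormal basis of $X_N$. By Lemma 1(a), (F\*) and (3.2), this is a Carathéodory system. The same estimate bounds its local solutions, so there is a solution on $I$. By (3.2), its derivative lies in $L^q(I,X_N)$. ∎

The next lemma is the main step.

**Lemma 3.** Let $x_n$ be an $N_n$-solution for $u_n$, where $N_n\to\infty$ and $N_n=\infty$ is allowed. Then there is $x\in W$ with $x(0)=x_0$ such that, along a subsequence:

- (a) $x_n\to x$ in $V$ and $x_n(T)\to x(T)$ in $H$;
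- (b) for a.e. $t$, $x_n(t)\to x(t)$ in $X$ and $\|x_n(t)\|\le h(t)$, where $h\in L^p(I)$;
- (c) $f(\cdot,x_n,u_n)\rightharpoonup\dot x+A(\cdot,x)$ in $V^*$.

**Proof.** *Step 1: the weak limit.* Put $g_n=B(\cdot,x_n,u_n)$. By Lemma 2 we may assume that $x_n\rightharpoonup x$ in $V$ and $g_n\rightharpoonup g$ in $V^*$. For $w\in\bigcup_{N<\infty}X_N$, $t\in I$ and large $n$, (3.4) gives
$$(x_n(t),w)=(x_0,w)-\int_0^t\langle g_n,w\rangle\,ds\longrightarrow\Big\langle x_0-\int_0^tg\,ds,\ w\Big\rangle.$$
The left side is uniformly bounded and converges weakly in $L^p(I)$ to $(x(\cdot),w)$. Letting $w$ run through a countable dense set, we get $x(t)=x_0-\int_0^tg\,ds$. Thus $x\in W$, $\dot x=-g$ and $x(0)=x_0$. The differences $z_n=x_n-x$ are bounded in $C(I,H)$, so the same display shows that
$$z_n(t)\rightharpoonup0\ \text{ in }H\quad\text{for every }t\in I.\tag{3.5}$$
By (3.4) and the chain rule,
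$$\tfrac12|x_n(T)|^2+\int_I\langle g_n,x_n\rangle\,dt=\tfrac12|P_{N_n}x_0|^2\longrightarrow\tfrac12|x_0|^2=\tfrac12|x(T)|^2+\int_I\langle g,x\rangle\,dt.$$
Substituting $x_n=x+z_n$ and using (3.5) and $g_n\rightharpoonup g$, we obtain
$$\tfrac12|z_n(T)|^2+\int_I\langle g_n,z_n\rangle\,dt\longrightarrow0.\tag{3.6}$$

*Step 2: dominated convergence.* Define
$$\rho_n(t)=\Big(\tfrac c4\|z_n(t)\|^p-\langle g_n(t),z_n(t)\rangle\Big)^+.$$
The function $M(t)=m(t)+C\|x(t)\|^p+d\sup_{n,s}|z_n(s)|^2$ is integrable, and (3.3) gives
$$\rho_n(t)\le\Big(M(t)-\tfrac c4\|z_n(t)\|^p\Big)^+\le M(t).\tag{3.7}$$
Fix $t$ outside a null set. We claim that $\rho_n(t)\to0$. It suffices to consider the indices with $\rho_n(t)>0$, and we may suppose there are infinitely many.

Along these indices $z_n(t)$ is bounded in $X$, by (3.7). By (3.5) it tends to zero weakly in $X$, hence strongly in $Y$ and in $H$. Moreover, (A)(d) gives
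$$\rho_n(t)\le d|z_n(t)|^2+\big\langle f(t,x_n(t),u_n(t))-A(t,x(t)),\,z_n(t)\big\rangle.$$
Since $x_n(t)\to x(t)$ in $Y$ and $u_n(t)$ is bounded in the reflexive space $E$, (F\*)(b) shows that the vectors $f(t,x_n(t),u_n(t))$ lie in a norm-compact subset of $X^*$. A weakly null sequence in $X$ tends to zero uniformly on such a set. This proves the claim.

By dominated convergence, $\int_I\rho_n\,dt\to0$. Together with (3.6), this gives
$$\tfrac12|z_n(T)|^2+\tfrac c4\|z_n\|_V^p\le\tfrac12|z_n(T)|^2+\int_I\langle g_n,z_n\rangle\,dt+\int_I\rho_n\,dt\longrightarrow0,$$
which is (a). A further subsequence satisfies (b). By (b), Lemma 1(a), (3.2) and dominated convergence, $A(\cdot,x_n)\rightharpoonup A(\cdot,x)$ in $V^*$. Since $f(\cdot,x_n,u_n)=A(\cdot,x_n)-g_n$, (c) follows. ∎

**Theorem 1.** Under (A), (F\*) and (H₀), problem (3.1) has a solution $x\in W$ for every $u\in L^q(I,E)$. In particular, the uncontrolled equation has a solution.

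**Proof.** Take $r=\|u(\cdot)\|_E$, let $x_n$ be an $n$-solution for $u$, and apply Lemma 3. By Lemma 3(b), (F\*)(b), (3.2) and dominated convergence, $f(\cdot,x_n,u)\to f(\cdot,x,u)$ in $V^*$. Now Lemma 3(c) gives (3.1). ∎

## 4. Admissible Trajectories and Optimal Controls

**Hypothesis (U).** $U$ is a measurable multifunction on $I$ with nonempty closed values in $E$, and $\sup_{v\in U(t)}\|v\|_E\le r(t)$ for some $r\in L^q_+(I)$.

Let $\mathcal U_{ad}=\{u\in L^q(I,E):u(t)\in U(t)\text{ a.e.}\}$. The following is a special case of Theorem 1.

**Theorem 2.** Under (A), (F\*), (H₀) and (U), every $u\in\mathcal U_{ad}$ has a trajectory $x\in W$.

Let $K(T)$ be the set of endpoints $x(T)$ of all such trajectories, and let $Q\subset H$. A pair $(x,u)$ is *admissible* if $u\in\mathcal U_{ad}$, $x$ solves (3.1), and $x(T)\in Q$. The problem is to minimize
$$J(x,u)=\phi_0(x(T))+\int_IL(t,x(t),u(t))\,dt$$
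over admissible pairs. The remaining assumptions of [1] are as follows.

**Hypothesis (U\*).** (U) holds and each $U(t)$ is convex.

**Hypothesis (F\*\*).** If $x_n\to x$ in $L^p(I,Y)$ and $u_n\rightharpoonup u$ in $L^q(I,E)$, then $f(\cdot,x_n,u_n)\to f(\cdot,x,u)$ in $V^*$.

**Hypothesis (L).** The function $L:I\times X\times E\to\mathbb R\cup\{+\infty\}$ satisfies:

- (a) $L$ is measurable;
- (b) $L(t,\cdot,\cdot)$ is sequentially lower semicontinuous on $X\times E_w$;
- (c) $L(t,\xi,\cdot)$ is convex;
- (d) $L(t,\xi,v)\ge\phi(t)-c_0(\|\xi\|+\|v\|_E)$, with $\phi\in L^1(I)$, $c_0\ge0$.

**Hypothesis (P).** $Q$ is weakly closed and $K(T)\cap Q\ne\emptyset$.

**Hypothesis (Φ₀).** $\phi_0:K(T)\cap Q\to\mathbb R$ is weakly lower semicontinuous.

**Hypothesis (J).** Some admissible pair has finite cost.

We need only the following consequence of (F\*\*).

**Hypothesis (F′).** If $x_n\to x$ in $V$ and $u_n\rightharpoonup u$ in $L^q(I,E)$, with $u_n,u\in\mathcal U_{ad}$, then $f(\cdot,x_n,u_n)\rightharpoonup f(\cdot,x,u)$ in $V^*$.

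**Theorem 3.** Under (A), (F\*), (F\*\*), (H₀), (U\*), (L), (P), (Φ₀) and (J), an optimal pair exists. This remains true if (F\*\*) is weakened to (F′), and the weak topology in (P) and (Φ₀) is replaced by the norm topology of $H$.

**Proof.** We use only the weaker assumptions. Let $(x_n,u_n)$ be a minimizing sequence with finite costs, and put $L_n(t)=L(t,x_n(t),u_n(t))$. Passing to a subsequence, we may assume that $u_n\rightharpoonup u$ in $L^q(I,E)$ and that the conclusions of Lemma 3 hold, with $N_n=\infty$. The $L_n$ have the common integrable lower bound $\phi-c_0(h+r)$, so we may also assume that $\int_IL_n\,dt\to\ell\in(-\infty,+\infty]$.

By Mazur's lemma there are finite convex combinations
$$\bar u_n=\sum_{j\ge n}\lambda_{nj}u_j\quad\text{with}\quad\|\bar u_n-u\|_{L^q(I,E)}\le2^{-n}.$$
Then $\bar u_n(t)\to u(t)$ a.e., so $u\in\mathcal U_{ad}$ by (U\*). By (F′) and Lemma 3(c), $x$ solves (3.1). By Lemma 3(a), $x(T)\in Q$. Thus $(x,u)$ is admissible.

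Put $\bar L_n=\sum_{j\ge n}\lambda_{nj}L_j$. Fix $t$ outside a null set, and let $\alpha$ be a continuous affine function on $E$ with $\alpha\le L(t,x(t),\cdot)$. Then
$$\liminf_{j\to\infty}\big[L_j(t)-\alpha(u_j(t))\big]\ge0.\tag{4.1}$$
Indeed, since $\|u_j(t)\|_E\le r(t)$, this lower limit is attained along a subsequence on which $u_j(t)$ converges weakly to some $v$. By Lemma 3(b) and (L)(b), it is at least $L(t,x(t),v)-\alpha(v)\ge0$.

Averaging (4.1) with the weights $\lambda_{nj}$ gives $\liminf_n\bar L_n(t)\ge\alpha(u(t))$. A lower semicontinuous convex function with values in $\mathbb R\cup\{+\infty\}$ is the supremum of its continuous affine minorants. Hence
$$\liminf_{n\to\infty}\bar L_n(t)\ge L(t,x(t),u(t))\quad\text{a.e. on }I.$$
Since $\int_I\bar L_n\,dt\to\ell$, Fatou's lemma gives $\int_IL(t,x,u)\,dt\le\ell$. Finally, by Lemma 3(a) and (Φ₀),
$$J(x,u)\le\liminf_{n\to\infty}\phi_0(x_n(T))+\ell=\lim_{n\to\infty}J(x_n,u_n)=\inf J.\qquad∎$$

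## 5. Examples

These examples are not used in the proofs. The first two explain our reading of the hypotheses, and the third shows what is gained by (F′).

**Example 1 (the norm in (A)(d)).** In [1] the last term of (A)(d) is printed with the norm of $X$, whereas Lemma 1(b) and the proof of Theorem 3 there use the norm of $H$. With the norm of $X$, Theorem 1 would be false. Take $X\ne H$, $p=2$, $c=d=1$, $A=0$, $f=0$ and $x_0\in H\setminus X$. A solution would have to be the constant $x_0$, which is not in $V$.

**Example 2 (the topology in (L)(b)).** With the norm topology on $E$ in (L)(b), Theorem 3 would be false. Take $X=Y=H=Q=\mathbb R$, $p=T=2$, $A=0$, $c=d=1$, $x_0=0$ and $\phi_0=0$. Let $E=\ell^2$, with standard basis $(e_n)$, and let $U(t)$ be its closed unit ball. Let $f=f(\xi)$ be continuous, compactly supported, and equal to $2\sqrt\xi$ on $[0,4]$. Each function $x_n(t)=((t-1/n)^+)^2$ solves (3.1).

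Put $L=0$ for $t\le1$. For $t>1$ put
$$L(t,\xi,v)=\begin{cases}1/n,&(\xi,v)=(x_n(t),e_n),\ n\ge1,\\+\infty,&\text{otherwise.}\end{cases}$$
For $t>1$ the numbers $x_n(t)$ are distinct, so $L(t,\xi,\cdot)$ is finite at no more than one point and is convex. The $e_n$ are at mutual distance $\sqrt2$, so the sublevel sets of $L(t,\cdot,\cdot)$ are norm closed. All the other hypotheses hold. Every admissible pair has positive cost, while $J(x_n,e_n)=1/n$. Hence there is no optimal pair.

**Example 3 (controls that act on the state).** Hypothesis (F\*\*) forces $f$ to be independent of the control. Fix $\xi\in Y$ and $v,v'\in E$. Let $u_n$ take the values $v,v'$ alternately on $2n$ equal subintervals of $I$, and let $u_n'$ take them in the opposite order. Both sequences converge weakly to $(v+v')/2$, so (F\*\*) gives
$$\|f(\cdot,\xi,v)-f(\cdot,\xi,v')\|_{V^*}=\|f(\cdot,\xi,u_n)-f(\cdot,\xi,u_n')\|_{V^*}\longrightarrow0.$$
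Thus $f(t,\xi,v)=f(t,\xi,v')$ for a.e. $t$.

Hypothesis (F′) imposes no such restriction. For a bounded domain $G$, take $p=2$, $X=H_0^1(G)$, $Y=H=E=L^2(G)$, $A=-\Delta$ and $f(t,\xi,v)=v-\xi$. Then (F\*) holds, because $H\hookrightarrow X^*$ is compact and $(v-\xi,\xi)\le|v|^2/4$. Hypothesis (F′) holds by linearity. Under the stated assumptions on the constraints and the cost, Theorem 3 therefore applies to $\partial_tx-\Delta x+x=u$ with zero boundary values.
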